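# Stratified Space Learning in Polynomial Time: Curved Complexes of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simplicial complexes of unbounded dimension, embedded in $\mathbb R^n$ by an unknown polynomial map with a polynomial left inverse, and observed through noise that may be larger than the complex. We give an algorithm that learns the non-linear embedding and any fixed skeleton with polynomially many samples and operations. The complex may have far more than $n$ vertices. We also learn the entire abstract structure at quasi-polynomial cost, and prove that this is optimal.

## 1 Introduction

High-dimensional data often lie near a space assembled from pieces of several dimensions. Stratified space learning asks for these pieces, their incidences and their positions. Bokor, Turner and Williams [2] treated linearly embedded graphs. Bokor Bleile [1] recovered the abstract structure of a linearly embedded 2-complex from a sample at small Hausdorff distance. That paper leaves open how to learn the embedding. It also names three restrictions whose joint removal would be a significant advance: the bound on the dimension, the linearity of the embedding, and the Hausdorff noise. We remove all three, and learn the embedding as well.

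Two obstacles shape the problem. First, an $\varepsilon$-dense sample of a $d$-cell of inradius $2\varepsilon$ has at least $2^d$ points, so methods that need dense samples cannot be efficient in high dimension. Second, under Gaussian noise a general smooth manifold can only be estimated at a logarithmic rate [7], so polynomial bounds require a restricted class of shapes.

Local homology is used in [3] to group samples by stratum, and [4] infers stratified homotopy types of spaces with two strata. Both need dense samples. Unions of manifolds are treated nonparametrically in [5, 6], and [8] fits mixtures of linear simplices by expectation maximisation. A single linear simplex can be learnt in polynomial time [9], and [10] bounds its sample complexity under Gaussian noise. Related linear models are learnt in [11], for one Dirichlet distribution, and in [12], under a separability condition. Among non-linear models, [13] learns smoothed quadratic or low-rank polynomial images of a Gaussian. Algebraic boundaries and lower-dimensional supports are recovered from moments in [14, 16]. We know of no earlier polynomial-time guarantee even for one full-dimensional curved simplex observed without noise.

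### 1.1 Contribution

Let a complex $X$ be embedded by a polynomial map $\Theta$ of bounded degree that has a polynomial left inverse of bounded degree. Samples are drawn uniformly in barycentric coordinates from randomly chosen cells, mapped by $\Theta$, and corrupted by additive noise of known law. Let $B$ bound the ambient dimension, the number of vertices, the coefficients, the noise level and the inverse weights.

1. The embedding $\Theta$, to accuracy $\varepsilon$, and any fixed skeleton of $X$ can be learnt with $(B/\varepsilon)^{O(1)}$ samples and operations (Theorem 5.5). The exponent does not depend on $\dim X$.
2. If $m$ cells are sampled, all of $X$ can be learnt at cost $B^{O(\log m)}$, and at cost $B^{O(1)}$ when the noise is small (Theorem 5.7). In general $B^{\Omega(\log m)}$ samples are necessary (Theorem 5.8).
3. The hypothesis on $\Theta$ holds after a small random perturbation of any Bézier complex of degree $q$ with $n^{O(1)}$ vertices whose stars have at most $n^{0.99/q}$ vertices (Lemma 3.4).

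We use the moments to find first-order differential operators whose outputs have mean zero. Their vector fields turn out to be tangent to every small cell, and there are enough of them to detect its dimension. Their minors therefore cut out the skeleta. A rigidity argument then recovers the barycentric coordinates of each curved cell.

Stratifying by tangent vector fields goes back to Saito [17], and integration by parts is applied to moments in [14, 15]. We also borrow the semidefinite treatment of real zero sets from [18], and the approach to population recovery from [19].

Our exponents are large, and we make no claim of practicality. Our class of embeddings is incomparable with that of [1]: it allows curvature and any dimension, but the edges at a vertex must have linearly independent tangents.

Section 2 fixes notation and Section 3 states the geometric lemmas. Section 4 constructs equations for the skeleta. Section 5 gives the algorithm and the main theorems.

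## 2 Definitions and Notations

An *abstract complex* $X$ on a set $V$ of $N$ vertices is a family of non-empty subsets of $V$, called *cells*, that contains all singletons and is closed under taking non-empty subsets. A cell is *locally maximal* if it lies in no other cell. Such cells may have different dimensions.

We identify a non-empty $\sigma\subseteq V$ with the simplex $\operatorname{conv}\{e_v:v\in\sigma\}\subset\mathbb R^V$, and write $\#\sigma$ for its number of vertices. The union of all cells is $|X|$. The union of those with at most $t$ vertices is $X_t$. With $(s)_i=s(s+1)\cdots(s+i-1)$, the uniform mean $\mathbb E_\sigma$ over $\sigma$ satisfies
$$\mathbb E_\sigma x^\beta=\frac{\beta!\;\mathbf 1[\operatorname{supp}\beta\subseteq\sigma]}{(\#\sigma)_{|\beta|}}.\tag{1}$$

The norm $\|f\|$ of a polynomial, or of a polynomial map, is the Euclidean norm of its coefficients. We write $\mathcal P_k$ for the polynomials of degree at most $k$ on $\mathbb R^n$. A *form* is a homogeneous polynomial. On $\{\sum x_v=1\}$, a polynomial of degree at most $J$ agrees with a unique form of degree $J$, its *homogenisation*.

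**Definition 2.1 ($(\ell,B)$-embedding).** Let $B\ge\max(2,n,N)$. A polynomial map $\Theta:\mathbb R^V\to\mathbb R^n$ is an *$(\ell,B)$-embedding* of $X$ if there is a polynomial map $\varphi:\mathbb R^n\to\mathbb R^V$ with
$$\varphi(\Theta(x))=x\qquad(x\in|X|),$$
and both maps have degree at most $\ell$ and norm at most $B$. We put $a_v=\Theta(e_v)$, and $|f|_S=\max_{x\in S}|f(\Theta(x))|$ for $S\subseteq|X|$.

For example, $\Theta$ may be a composition of a bounded number of well-conditioned affine maps and polynomial shears $(y',y'')\mapsto(y',y''+P(y'))$, which are coupling layers in the sense of [21]. Lemma 3.4 gives examples with $N\gg n$.

**Definition 2.2 (Noisy sample).** Let $(\omega_\sigma)$ be a probability distribution on the cells. Choose $\sigma$ with probability $\omega_\sigma$, choose $x$ uniformly in $\sigma$, and let $Z=\Theta(x)$. A *noisy sample* is $Z+\xi$, where $\xi$ is independent of $Z$. We write $\mu(f)=\mathbb Ef(Z)$ and $p(\tau)=\sum_{\sigma\supseteq\tau}\omega_\sigma$.

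Fix integers $r\ge\ell\ge1$. Unless stated otherwise, $C,c>0$ depend only on $\ell,r$ and may change between occurrences. We write $a\lesssim b$ for $a\le B^Cb$.

In bounded degree, spaces of polynomials have dimension $\lesssim1$. Products, compositions, derivatives and homogenisations of polynomials of norm $\lesssim1$ have norm $\lesssim1$. Their values and Lipschitz constants on balls of radius $\lesssim1$ are also $\lesssim1$. We use these facts without comment. Running times count arithmetic operations.

Our aim is to recover $X$ and $\Theta|_{|X|}$ from independent noisy samples, up to relabelling the vertices.

## 3 Geometric Lemmas

The proofs for this section are in Appendix A. The first lemma compares norms on a simplex, with a loss only polynomial in its dimension.

**Lemma 3.1.** *If $G=\sum g_\beta x^\beta$ is a form of degree $J$, then*
$$\max_\sigma G^2\le\sum_{\operatorname{supp}\beta\subseteq\sigma}g_\beta^2\le(\#\sigma)_{2J}\,\mathbb E_\sigma G^2.$$

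The next lemma reads the behaviour of a vector field on a small face from averages over large cells. The same two test polynomials serve for cells of every dimension.

**Lemma 3.2 (Test polynomials).** *Let $\gamma\in\mathbb N^V$ have $|\gamma|=J\ge1$ and support $\tau$, and let $v\notin\tau$. There are polynomials $F^0,F^1$ of degree at most $C(J)$ and norm at most $C(J)N^J$, and positive integers $M_0,M_1\le C(J)$, with the following property.*

*Let $\mathcal G=\sum_wG_w\partial_w+H$, where the $G_w$ are forms of degree $J$ and $H$ is a form of degree $J-1$. Let $g$ be the coefficient of $x^\gamma$ in $G_v$. For every non-empty $\sigma\subseteq V$,*
$$\mathbb E_\sigma\mathcal GF^1=\frac{\mathbf 1[\tau\subseteq\sigma,\ v\notin\sigma]\;g}{(\#\sigma)_{M_1}}.$$
*If $v\in\sigma$ or $\tau\not\subseteq\sigma$, then also*
$$\mathbb E_\sigma\mathcal GF^0=\frac{\mathbf 1[\tau\subseteq\sigma]\;g}{(\#\sigma)_{M_0}}.$$

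A curved cell and its facets determine their barycentric coordinates. We need a stable version of this fact.

**Lemma 3.3 (Rigidity).** *Let $2\le\#\tau\le\ell$, and let $A$ be the affine hull of $\tau$, with fixed affine coordinates. Let $g,g':A\to A$ be polynomial maps of degree at most $\ell^2$ and norm $\lesssim1$. Suppose that $|g'\circ g-\mathrm{id}|\le\theta$ on $\tau$, and that $|x_u\circ g|\le\theta$ on the facet $\tau\setminus\{u\}$ for each $u\in\tau$. Then $|g-\mathrm{id}|\lesssim\theta^c$ on $\tau$.*

Finally, we show that Definition 2.1 holds generically. Put
$$I_q=\{\beta:|\beta|=q,\ \operatorname{supp}\beta\in X\},\qquad \mathsf b_\beta(x)=\frac{q!}{\beta!}x^\beta.$$
A *Bézier map* of degree $q$ is a map $\Theta=\sum_{\beta\in I_q}\mathsf b_\beta\,a_\beta$ with *control points* $a_\beta\in\mathbb R^n$. The case $q=1$ gives the linear maps.

**Lemma 3.4 (Perturbed complexes).** *Fix $q,A\ge1$ and $\alpha\in(0,1)$. There are $\ell,C,n_0$, depending only on these, such that the following holds for $n\ge n_0$ and $\rho,\theta\in(0,1)$. Let $N\le n^A$, and let the closed star of each vertex have at most $n^{(1-\alpha)/q}$ vertices. Choose arbitrary control points in the unit ball and add independent $\mathcal N(0,\rho^2I)$ vectors to them. With probability at least $1-\theta$, the resulting Bézier map is an $(\ell,(n/\rho\theta)^C)$-embedding.*

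## 4 Local Structures

We now detect the dimension of the stratum through a point using only moments.

**Assumption 1.**

1. $\Theta$ is an $(\ell,B)$-embedding of $X$.
2. $p(\tau)\ge1/B$ for each cell $\tau$ with at most $r$ vertices.
3. $\mathbb E|\xi|^i\le(Bi)^i$ for all $i\ge1$, and the moments of $\xi$ are given.

Condition 2 allows exponentially many locally maximal cells. Condition 3 allows any known Gaussian $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le B^2$. The algorithm is told $\ell,r,B$, but not $N$, $\varphi$ or the weights.

After rescaling and appending zero coordinates, we may assume that $\Theta(|X|)$ lies in the unit ball and that $n\ge\max(r,4^\ell)$. This replaces $B$ by a fixed power of itself.

We use three degrees $D\le j\le k$, chosen in this order and depending only on $\ell,r$. They are specified in the proofs of Lemma 5.3, Proposition 4.5 and Proposition 4.2, respectively.

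**Definition 4.1 (Defect).** An *operator* is an expression $\mathcal A=W\cdot\nabla+h$ with $W\in\mathcal P_j^n$ and $h\in\mathcal P_j$. Its norm is $\|(W,h)\|$, and its *defect* is
$$Q(\mathcal A)=\Big(\sum_{|\gamma|\le k}\mu(\mathcal Ay^\gamma)^2\Big)^{1/2}.$$
Thus $|\mu(\mathcal Af)|\le Q(\mathcal A)\|f\|$ for $f\in\mathcal P_k$.

Small defect forces tangency. Let $T_\tau=\{\zeta\in\mathbb R^\tau:\sum\zeta_v=0\}$.

**Proposition 4.2.** *Let $\tau$ be a cell with at most $r$ vertices, and let $x\in\tau$. Every operator satisfies*
$$\operatorname{dist}\big(W(\Theta(x)),\,d\Theta_x(T_\tau)\big)^2\lesssim\|\mathcal A\|\,Q(\mathcal A).$$

*Proof.* Normalise $\|\mathcal A\|=1$ and write $Q=Q(\mathcal A)$. Put $J=\ell(j+\ell)$. Let $G_w$ and $H$ be the homogenisations of $(W\cdot\nabla\varphi_w)\circ\Theta$ and $h\circ\Theta$, of degrees $J$ and $J-1$. Take $k$ at least the degree of each test function below.

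Suppose that $z\in\mathcal P_{\ell^2}$ has norm $\lesssim1$ and vanishes on $\Theta(|X|)$. On that set,
$$\mathcal A\big(z\,(W\cdot\nabla z)\big)=(W\cdot\nabla z)^2.$$
Hence $\mu((W\cdot\nabla z)^2)\lesssim Q$. Applying Lemma 3.1 to each $\sigma\supseteq\tau$ and using $p(\tau)\ge1/B$ gives $|W\cdot\nabla z|_\tau^2\lesssim Q$. Take for $z$ the components of $y-\Theta(\varphi(y))$, and also $\sum\varphi_w-1$. With $G=(G_w)_w$, we obtain
$$|W(\Theta(x))-d\Theta_xG(x)|^2\lesssim Q,\qquad\Big|\sum_wG_w(x)\Big|^2\lesssim Q.$$

It remains to prove $G_v(x)^2\lesssim Q$ for $v\notin\tau$. Let $g$ be the coefficient in $G_v$ of a monomial with support $\tau'\subseteq\tau$. Let $p'$ be the total weight of the cells that contain $\tau'$ but not $v$. By the chain rule, $\mathcal A(F\circ\varphi)\circ\Theta=\mathcal GF$ on $|X|$. The test functions $F^1\circ\varphi$ and $F^0\circ\varphi$ from Lemma 3.2 therefore give
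$$p'|g|\lesssim Q,\qquad(p(\tau')-p')|g|\lesssim Q+p'.$$
In the second inequality we bounded $|\mathcal GF^0|\lesssim1$ on the exceptional cells, which have weight $p'$. Adding the two gives $|g|\lesssim Q+p'$. Since $|g|\lesssim1$, it follows that $g^2\lesssim|g|Q+p'|g|\lesssim Q$. Lemma 3.1 completes the proof. ∎

In the other direction, there are many operators without defect.

**Proposition 4.3.** *The following operators have defect zero.*

1. *$z\,\partial_i$, whenever $z\in\mathcal P_j$ vanishes on $\Theta(|X|)$.*
2. *For vertices $u\ne v$, the operator $f\mapsto U\cdot\nabla(\varphi_u^2\varphi_v^2f)$, where $U=(\partial_u\Theta-\partial_v\Theta)\circ\varphi$.*

*The second operator has norm $\lesssim1$, and its vector field $W^{uv}$ satisfies*
$$(d\varphi\,W^{uv})(\Theta(x))=x_u^2x_v^2(e_u-e_v)\qquad(x\in|X|).\tag{2}$$

*Proof.* The first case is immediate. In the second, the output and the vector field are divisible by $\varphi_u\varphi_v$. They therefore vanish on cells that miss $u$ or $v$.

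On a cell containing both vertices, $e_u-e_v$ is a tangent direction. Differentiating $\varphi\circ\Theta=\mathrm{id}$ along it gives (2). The output pulls back to $(\partial_u-\partial_v)(x_u^2x_v^2\,f\circ\Theta)$. This integrates to zero along each chord parallel to $e_u-e_v$, since the chord ends on $x_u=0$ and $x_v=0$. ∎

Suppose that the moments of $\mu$ of degree at most $j+k$ are known to within $\delta$. Let $\widehat Q$ be the defect computed from these estimates, so that $|\widehat Q(\mathcal A)-Q(\mathcal A)|\lesssim\delta\|\mathcal A\|$. Choose a basis $\mathcal A_1,\dots,\mathcal A_M$ of the operators that is orthonormal for the quadratic form
$$\|\mathcal A\|^2+\delta^{-2}\widehat Q(\mathcal A)^2.$$
It has two properties.

- **(P1)** $\|\mathcal A_i\|\le1$ and $Q(\mathcal A_i)\lesssim\delta$.
- **(P2)** An operator $\mathcal A$ of defect zero has coordinates $\lesssim\|\mathcal A\|$ in this basis.

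**Definition 4.4 (Relaxed skeleton).** Let $W_i$ be the vector field of $\mathcal A_i$. For $1\le t\le r$, let $S_t$ be the sum of the squares of the $t\times t$ minors of the matrix $[W_1\cdots W_M]$. Let $\mathcal C_t$ be the convex set of linear functionals $L$ on $\mathcal P_{2rj}$ such that
$$L(1)=1,\qquad L(f^2)\ge0\ \ (f\in\mathcal P_{rj}),\qquad|L(y^\gamma)|\le2\ \ (|\gamma|\le2rj),\qquad L(S_t)\le\delta^{1/2}.$$

**Proposition 4.5.** *Let $\delta\le B^{-C}$. Then $\mathcal C_t$ contains evaluation at each point of $\Theta(X_t)$. Moreover, every $L\in\mathcal C_t$ satisfies*
$$|L(f)|\lesssim|f|_{X_t}+\delta^c\|f\|\qquad(f\in\mathcal P_{2D}).\tag{3}$$

*Proof.* At a point of $\Theta(X_t)$, Proposition 4.2 and (P1) place all the $W_i$ within distance $\lesssim\delta^{1/2}$ of one subspace of dimension less than $t$. So $S_t\lesssim\delta$ there, which proves the first claim.

Now fix $L\in\mathcal C_t$. Choose $j$ to exceed the degrees of the operators in Proposition 4.3(2), and of all remainders and cofactors below. These degrees are bounded in terms of $\ell,r,D$ alone.

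Positivity gives $L(fg)^2\le L(f^2)L(g^2)$. In particular the sequence $L(g^{2i})$ is log-convex, so
$$L(g^2)\le L(g^{2t})^{1/t}.\tag{4}$$

*Polynomials vanishing on the complex.* Let $z\in\mathcal P_j$ vanish on $\Theta(|X|)$ and have norm $\lesssim1$. The polynomial $z^t$ is a minor of the fields $z\partial_1,\dots,z\partial_t$. By (P2), it is a linear combination of the minors in $S_t$ with coefficients $\lesssim1$. Thus $L(z^{2t})\lesssim\delta^{1/2}$, and (4) gives $|L(z)|\lesssim\delta^c$.

*Products of $t+1$ coordinates.* Let $v_0,\dots,v_t$ be distinct, and put $\pi=\varphi_{v_0}\cdots\varphi_{v_t}$. By (2), on $\Theta(|X|)$ we have
$$\det\big(W^{v_iv_0}\cdot\nabla\varphi_{v_{i'}}\big)_{1\le i,i'\le t}=\varphi_{v_0}^{2t}\prod_{i=1}^t\varphi_{v_i}^2.$$
The right side divides $\pi^{2t}$. By (P2) and the Cauchy–Binet formula, $\pi^{2t}$ is therefore a sum of the minors in $S_t$ times polynomial cofactors, plus a remainder vanishing on $\Theta(|X|)$. The cofactors and the remainder have norm $\lesssim1$. Cauchy–Schwarz and the previous step give $L(\pi^{2t})\lesssim\delta^c$. By (4), $L(\pi^2)\lesssim\delta^c$.

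*General polynomials.* Let $\|f\|=1$, and homogenise $f\circ\Theta$. Let $F_1$ collect the terms supported on cells with at most $t$ vertices. Let $F_2$ collect the terms involving more than $t$ variables. All other terms vanish on $|X|$, so
$$f=F_1\circ\varphi+F_2\circ\varphi+z,$$
where $z$ vanishes on $\Theta(|X|)$. Lemma 3.1 gives $\|F_1\|\lesssim|f|_{X_t}$, which bounds $L(F_1\circ\varphi)$. Each term of $F_2\circ\varphi$ is a product $\pi$ times a cofactor of norm $\lesssim1$. By the first two steps, the last two summands contribute $\lesssim\delta^c$. ∎

**Remark.** The set $\mathcal C_t$ is bounded and is defined by linear matrix inequalities of size $\lesssim1$. Mix evaluation at a vertex, with weight $1-\delta$, and the uniform measure on $[-n^{-1/2},n^{-1/2}]^n$, with weight $\delta$. The result satisfies all the inequalities with slack $\gtrsim\delta$. So $\mathcal C_t$ contains a ball of radius $\gtrsim\delta$ in $\{L(1)=1\}$. The ellipsoid method [22] therefore approximately solves the concave maximisation problems below in polynomial time.

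## 5 Algorithm and Correctness

The lemmas of this section are proved in Appendix B. We first remove the noise from the moments.

**Lemma 5.1.** *For any $K\ge1$, the moments of $\mu$ of degree at most $K$ can be estimated to within $\delta$, with probability at least $0.99$, using $(BK)^{O(K)}\delta^{-2}$ samples and operations.*

We say that an object with accuracy parameter $\theta\in(0,1)$ is *efficiently computable* if it can be found in $(B/\theta)^C$ operations from the moments of degree at most $C$, given to within $(\theta/B)^C$.

**Lemma 5.2 (Vertices).** *A list of points $b_v$, one for each vertex, with $|b_v-a_v|\le\theta$, is efficiently computable with probability at least $0.99$.*

We run this step once, at the highest accuracy needed, and label the vertices by its output. The next two lemmas assume that it succeeds. We set $|f|_\tau=0$ when $\tau\notin X$.

**Lemma 5.3 (Cells).** *For each non-empty $\tau\subseteq V$ with $\#\tau\le r$, one can efficiently compute a quadratic form $\mathsf N_\tau$ on $\mathcal P_{\ell^2}$ with*
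$$|f|_\tau^2\lesssim\mathsf N_\tau(f)\lesssim|f|_\tau^2+\theta\|f\|^2.$$

**Lemma 5.4 (Parametrisations).** *For each cell $\tau$ with at most $\ell$ vertices, a polynomial map $\Psi_\tau$ of degree at most $\ell$, with $|\Psi_\tau-\Theta|\le\theta$ on $\tau$, is efficiently computable.*

**Algorithm 1: Learning the embedding and a skeleton**

*Data:* noisy samples and $\ell,r,B,\varepsilon$.
*Result:* the cells of $X_r$ and a map $\widehat\Theta$.

1. Set $\theta=\varepsilon B^{-C}$. Estimate the moments and form $\mathcal C_1,\dots,\mathcal C_r$.
2. Find the vertices by Lemma 5.2.
3. For each $\tau$ with $\#\tau\le r$, declare $\tau$ a cell if $\mathsf N_\tau(1)>\theta^{1/2}$.
4. For each cell with $\#\tau\le\ell$, homogenise $\Psi_\tau$ to degree $\ell$ and keep the terms with support exactly $\tau$.
5. Return the cells and the sum $\widehat\Theta$ of the terms kept.

**Theorem 5.5.** *Under Assumption 1, for each $\varepsilon\in(0,1)$, Algorithm 1 uses $(B/\varepsilon)^{C(\ell,r)}$ samples and operations. With probability at least $0.98$, up to relabelling, it returns exactly the cells of $X$ with at most $r$ vertices, and a map with*
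$$\max_{x\in|X|}|\widehat\Theta(x)-\Theta(x)|\le\varepsilon.$$

*Proof.* The cost and the probability follow from Lemmas 5.1–5.4. By Lemma 5.3, $\mathsf N_\tau(1)\gtrsim1$ for a cell, and $\mathsf N_\tau(1)\lesssim\theta$ otherwise. So step 3 is correct.

Homogenise $\Theta$ to degree $\ell$. Each of its terms either vanishes on $|X|$ or is supported on a cell with at most $\ell$ vertices. By Lemmas 5.4 and 3.1, step 4 finds each coefficient of the second kind with error $\lesssim\theta$. Hence $|\widehat\Theta-\Theta|\lesssim\theta$ on all of $|X|$. ∎

This gives the whole complex in polynomial time if its dimension is bounded, or if its minimal non-faces have bounded size, as for flag complexes. For the general case we use the following form of a principle from [19]. A *marginal of order $i$* of a function $f$ on the subsets of a finite set is the sum of $f$ over the subsets in which the membership of $i$ chosen elements is prescribed.

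**Lemma 5.6.** *Suppose that $f$ has at most $M$ non-zero values, where $M<2^{K+1}$. If all its marginals of order at most $K$ have modulus at most $\theta$, then $\max|f|\le M^K\theta$.*

**Theorem 5.7.** *Assume conditions 1 and 3 of Assumption 1, and let $m\le B$ be given. Suppose that $\omega$ is supported on at most $m$ cells, including all locally maximal cells, and that each has weight at least $1/B$. Then, with probability at least $0.9$, all locally maximal cells, and hence $X$, can be learnt using*

1. *$B^{C\log(2m)}$ samples and operations in general;*
2. *$B^C$ samples and operations if $\mathbb E|\xi|\le B^{-C}$.*

*Here $C$ depends only on $\ell$.*

*Proof.* Condition 2 holds for every cell. Apply Theorem 5.5 with $r=\ell^2$. Among polynomial maps $\widehat\varphi$ of degree at most $\ell$, minimise
$$\sum_{\tau\in X,\ \#\tau\le\ell^2}\mathbb E_\tau|\widehat\varphi(\widehat\Theta(x))-x|^2+\varepsilon^2\|\widehat\varphi\|^2.$$
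This is a least squares problem, and $\varphi$ attains a value $\lesssim\varepsilon^2$. The minimiser therefore has norm $\lesssim1$, and $\widehat\varphi\circ\Theta-\mathrm{id}$ has mean square $\lesssim\varepsilon^2$ on these cells. This map has degree at most $\ell^2$, so Lemma 3.1 gives
$$|\widehat\varphi(\Theta(x))-x|\lesssim\varepsilon\qquad(x\in|X|).\tag{5}$$

*Part 1.* Put $K=\lfloor\log_2(2m)\rfloor$ and $\nu_\sigma=\omega_\sigma/(\#\sigma)_{K+1}$. Each non-zero $\nu_\sigma$ is at least $\nu_*=B^{-1}(2B)^{-K-1}$. If $1\le\#\tau\le K+1$, choose $\beta$ with support $\tau$ and $|\beta|=K+1$. By (1),
$$\sum_{\sigma\supseteq\tau}\nu_\sigma=\mu(\varphi^\beta)/\beta!.$$
Using $\widehat\varphi^\beta$, (5) and Lemma 5.1, we estimate these sums to within $B^{O(K)}(\varepsilon+\delta)$.

Fix a vertex $u$, and restrict $\nu$ to the cells containing $u$. By inclusion–exclusion we know its marginals of order at most $K$ to within $\theta=B^{O(K)}(\varepsilon+\delta)$. Order the other vertices as $v_1,v_2,\dots$. We find, by induction on $i$, the list of traces $\sigma\cap\{v_1,\dots,v_i\}$ that carry positive mass.

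The list for $i-1$ gives at most $2m$ candidates for $i$. By linear programming, assign masses to the candidates that match the estimated marginals on $\{v_1,\dots,v_i\}$ to within $\theta$. The true masses are feasible. By Lemma 5.6, any solution is within $2(2m)^K\theta$ of them. With $\varepsilon=\delta=B^{-CK}$, this is less than $\nu_*/2$, so thresholding at $\nu_*/2$ gives the correct list.

The last list gives the weighted cells containing $u$. We repeat this for each $u$ and keep the maximal sets.

*Part 2.* Draw $M=\lceil B\log(100B)\rceil$ fresh samples, and put $\theta=1/(100MN^2)$. A coordinate of a uniform point in a simplex is below $\theta$ with probability at most $N\theta$. Hence each of the following holds with probability at least $0.99$:

- every weighted cell is sampled;
- all non-zero barycentric coordinates of the samples are at least $\theta$;
- all noise vectors have length at most $100M\,\mathbb E|\xi|$.

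If $\varepsilon$ and $\mathbb E|\xi|$ are at most $B^{-C}$, then (5) shows that the cell of each sample $y$ is $\{v:\widehat\varphi_v(y)>\theta/2\}$. ∎

The logarithm in the exponent cannot be removed, even if we ask only for homology.

**Theorem 5.8.** *Let $K\ge2$, $m=2^K$ and $B\ge m^2$. There are two instances of Theorem 5.7, with $\ell=1$ and the same Gaussian noise, whose complexes have different homology, and which cannot be distinguished with success probability $2/3$ from fewer than $\frac13B^{K/2}$ samples.*

*Proof.* Take $K$ pairs of vertices, with the members of each pair labelled $0$ and $1$. Let $X$ be generated by the $m$ sets that contain one vertex from each pair. Let $X'$ be generated by those with even label sum. Then $X$ is a $(K-1)$-sphere and $X'$ is a proper subcomplex, so their homology differs in degree $K-1$. In each case use equal weights on the generating cells, $\Theta=\mathrm{id}$, and noise $\mathcal N(0,BI)$.

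Any $K-1$ labels are independent and uniform in both instances. By (1), the moments of degree less than $K$ agree. Let $T_i$ be the difference of the two moment tensors of order $i$, so that $|T_i|\le2$. Expand the two noisy densities, relative to $\mathcal N(0,BI)$, in Hermite polynomials. Their squared $L^2$ distance is
$$\sum_{i\ge K}\frac{|T_i|^2}{i!\,B^i}\le4B^{-K}.$$
Their total variation distance is thus at most $B^{-K/2}$. For $M$ samples it is at most $MB^{-K/2}$, and a successful test needs distance at least $1/3$. ∎

## 6 Future directions

The left inverse in Definition 2.1 excludes vertices of degree greater than $n$. It would be interesting to know whether perturbed complexes with such vertices remain efficiently learnable. Other open problems are to allow an unknown noise covariance, to allow wider families of densities on the cells, and to bring the exponents into a practical range. For cells that are not simplices, one would need replacements for the test polynomials, the exact operators and the rigidity lemma.

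## Appendix A Proofs of Geometric Lemmas

**Proof of Lemma 3.1.** The first inequality follows from Cauchy–Schwarz, since $\sum_{|\beta|=J}x^{2\beta}\le1$ on $\sigma$.

By (1), $(\#\sigma)_{2J}\mathbb E_\sigma G^2$ is the mean of $G^2$ when the coordinates in $\sigma$ are independent standard exponential variables and the others are zero. Products of Laguerre polynomials are orthonormal for this law, and the product indexed by $\beta$ has leading term $\pm x^\beta/\beta!$. For $|\beta|=J$, its coefficient in $G$ is therefore $\pm\beta!\,g_\beta$. Bessel's inequality gives the second claim. ∎

**Proof of Lemma 3.2.** Fix $\sigma$ and put $s=\#\sigma$. Let $\chi$ be the indicator of those $\beta\in\mathbb Z^V$ that are non-negative and supported in $\sigma$. Define a linear functional by $\Lambda(x^\beta)=\beta!\chi(\beta)$. On forms of degree $i$ we have $\mathbb E_\sigma=\Lambda/(s)_i$.

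Write $x^{[\beta]}=x^\beta/\beta!$, interpreted as zero if $\beta$ has a negative entry. Then $\partial_wx^{[\beta]}=x^{[\beta-e_w]}$. For a form $G=\sum g_\alpha x^\alpha$,
$$\Lambda(Gx^{[\beta]})=\chi(\beta)P_G(\beta),\qquad P_G(\beta)=\sum_{\operatorname{supp}\alpha\subseteq\sigma}g_\alpha\prod_w(\beta_w+1)_{\alpha_w}.$$
Here $P_G$ is a polynomial in $\beta$ of degree at most $\deg G$. Consequently
$$\Gamma(\beta):=\Lambda(\mathcal Gx^{[\beta]})=\sum_w\chi(\beta-e_w)P_{G_w}(\beta-e_w)+\chi(\beta)P_H(\beta).\tag{6}$$

Fix $u\in\tau$. For $w\ne u$, define commuting difference operators on functions of $\beta$ by
$$(\Delta_wf)(\beta)=\sum_{b=0}^{J+1}(-1)^b\binom{J+1}{b}f\big(\beta+b(e_w-e_u)\big).$$
They annihilate polynomials of degree at most $J$.

Let $\beta^*=((J+1)^2+2)\sum_{w\in\tau}e_w$. Take $\iota\in\{0,1\}$, $0\le\alpha\le\gamma$, and $T\subseteq V\setminus(\tau\cup\{v\})$ with $\#T\le J$. Set
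$$F^\iota_{\alpha,T}=\Big(\prod_{w\in T}(1-\Delta_w)\;\Delta_v\,x^{[\,\cdot\,]}\Big)(\beta^*+\alpha+\iota e_v).$$
This is a form of degree $|\beta^*|+|\alpha|+\iota$, and it does not depend on $\sigma$. It is divisible by $x_w^2$ for each $w\in\tau$. So $\mathcal GF^\iota_{\alpha,T}$ vanishes on $\sigma$ unless $\tau\subseteq\sigma$, which we now assume.

*Step 1: isolating $G_v$.* Let $\beta\ge0$ have $\beta_v=0$ and $\beta_u\ge J+3$. We evaluate $(\Delta_v\Gamma)(\beta+\iota e_v)$ using (6).

Suppose $v\in\sigma$. Each factor $\chi$ is then constant in $b$, with one exception: for $\iota=0$, the term with $w=v$ and $b=0$ is missing. The result is therefore $0$ for $\iota=1$, and $-\chi(\beta)P_{G_v}(\beta-e_v)$ for $\iota=0$.

Suppose $v\notin\sigma$ and $\iota=1$. Only the term with $w=v$ and $b=0$ survives, and the result is $\chi(\beta)P_{G_v}(\beta)$.

In particular $\Lambda(\mathcal GF^1_{\alpha,T})=0$ when $v\in\sigma$. Two cases remain: $\iota=0$ with $v\in\sigma$, and $\iota=1$ with $v\notin\sigma$. In both, the result is $(-1)^{1-\iota}\chi(\beta)R(\beta)$. Here $R$ is a polynomial of degree at most $J$ whose coefficient of $\beta^\gamma$ is $g$.

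*Step 2: testing membership.* Let $w\in T$, $\beta_w=0$ and $\beta_u\ge J+1$. Then $\Delta_w(\chi R)(\beta)$ is $0$ if $w\in\sigma$, and is $(\chi R)(\beta)$ otherwise. So $1-\Delta_w$ acts as multiplication by $\mathbf 1[w\in\sigma]$. With $M_\iota=|\beta^*|+\iota+J-1$, we obtain
$$\mathbb E_\sigma\mathcal GF^\iota_{\alpha,T}=(-1)^{1-\iota}\frac{\mathbf 1[T\subseteq\sigma]\,R(\beta^*+\alpha)}{(s)_{M_\iota}\,(s+M_\iota)_{|\alpha|}}.$$

*Step 3: cancelling the denominator.* The number of admissible sets $T\subseteq\sigma$ of size $b$ is $\binom{s-\#\tau-1+\iota}{b}$. These binomial coefficients form a basis of the polynomials in $s$. So for $i\le J$ there are constants $\lambda_{i,b}$, bounded in terms of $J$, such that
$$(s+M_\iota)_i=\sum_{b\le i}\lambda_{i,b}\binom{s-\#\tau-1+\iota}{b}$$
identically in $s$. Define
$$F^\iota=\frac{(-1)^{1-\iota}}{\gamma!}\sum_{\alpha\le\gamma}(-1)^{J-|\alpha|}\binom\gamma\alpha\sum_{\#T\le|\alpha|}\lambda_{|\alpha|,\#T}\,F^\iota_{\alpha,T}.$$
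The inner sum cancels $(s+M_\iota)_{|\alpha|}$. The outer sum takes the mixed difference of $R$ of order $\gamma$, which equals $\gamma!\,g$. Hence $\mathbb E_\sigma\mathcal GF^\iota=g/(s)_{M_\iota}$. The bounds on degree and norm follow from the formula. ∎

**Proof of Lemma 3.3.** First let $\theta=0$. Then $g'\circ g=\mathrm{id}$ on $A$, so $f\mapsto f\circ g$ is a surjective endomorphism of the polynomial ring of $A$. A surjective endomorphism of a Noetherian ring is an automorphism. Thus $x_u\circ g$ is irreducible. It vanishes on the facet $\tau\setminus\{u\}$, so it is divisible by $x_u$, and hence equals $\lambda_ux_u$ for a constant $\lambda_u$. Evaluating $\sum_ux_u\circ g=1$ at the vertices gives $\lambda_u=1$. Therefore $g=g'=\mathrm{id}$.

It follows that
$$P(g,g')=\mathbb E_\tau|g'\circ g-\mathrm{id}|^2+\sum_{u\in\tau}\mathbb E_{\tau\setminus\{u\}}(x_u\circ g)^2$$
is a polynomial in the coefficients of $g,g'$ whose only real zero is $(\mathrm{id},\mathrm{id})$. It depends only on $\#\tau$ and $\ell$.

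Hörmander's inequality [23] states that a real polynomial $P$ with non-empty real zero set $Z$ satisfies
$$|P(\zeta)|\ge c\,(1+|\zeta|)^{-C}\operatorname{dist}(\zeta,Z)^{C'}$$
for all $\zeta$, with positive constants depending only on $P$. Here $P\le(\ell+1)\theta^2$ and $|\zeta|\lesssim1$, which gives the claim. ∎

**Proof of Lemma 3.4.** See [20] for related estimates on perturbed tensors.

*Reduction to linear maps.* Let $X'$ have vertex set $I_q$. Its cells are the sets of indices whose supports lie in a common cell of $X$. The map $x\mapsto(\mathsf b_\beta(x))_\beta$ sends $|X|$ into $|X'|$, and it has the linear left inverse
$$x_v=\sum_\beta\frac{\beta_v}{q}\,\mathsf b_\beta(x).\tag{7}$$
The complex $X'$ has at most $n^{A+1}$ vertices, and its closed stars have at most $s=n^{1-\alpha}$ vertices. So it suffices to treat $\Theta(x)=\sum x_va_v$ on a complex with these bounds, which we again call $X$.

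Choose $\ell\ge q$ with $\alpha(\ell-1)\ge A+1$. Then $\#I_\ell\le n^{A+1}s^{\ell-1}\le n^{\ell-1}$. Let $a^\beta$ denote the symmetrised tensor product of the $a_v$ with multiplicities $\beta_v$. On $|X|$,
$$\Theta(x)^{\otimes\ell}=\sum_{\beta\in I_\ell}\frac{\ell!}{\beta!}x^\beta a^\beta.$$
We will show that each $a^\beta$ has distance at least $(\rho\theta/n)^C$ from the span of the others. The dual basis then expresses each $\frac{\ell!}{\beta!}x^\beta$ as a form of degree $\ell$ in $\Theta(x)$, of norm at most $(n/\rho\theta)^C$. Formula (7) in degree $\ell$ gives $\varphi$.

*Removing the other vertices.* Fix $\beta$ with support $\tau$, and condition on all $a_w$ with $w\notin\tau$. Let $E$ be the orthogonal complement of those $a_w$ for which $w\notin\tau$ is adjacent to a vertex of $\tau$. For large $n$, $\dim E\ge n-\ell s\ge n/2$. Let $\pi$ be the orthogonal projection onto $E$.

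Let $U\subseteq\operatorname{Sym}^\ell E$ be spanned by the $(\pi a)^\gamma$ with $\gamma\in I_\ell$ supported off $\tau$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. Then $\Pi\pi^{\otimes\ell}$ annihilates every $a^\gamma$ with $\gamma\in I_\ell$ and $\operatorname{supp}\gamma\not\subseteq\tau$.

There are $R\le4^\ell$ remaining indices $\gamma$. For $z\in E^\tau$, form the exterior product over these indices,
$$\Omega(z)=\bigwedge_\gamma\Pi z^\gamma.$$
The required distance is at least $|\Omega((\pi a_v)_{v\in\tau})|/\prod_{\gamma\ne\beta}|a^\gamma|$. The map $\Omega$ is a homogeneous polynomial map of degree $\ell R$.

*A large coefficient.* Complexify $E$, and take for $z$ a Haar-random unitary frame. The $z^\gamma$ are orthogonal, with squared lengths $\gamma!/\ell!$. Let $\zeta_\gamma$ be their normalisations. The unitary group acts irreducibly on the symmetric power, so Schur's lemma gives
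$$\mathbb E\sum_\gamma|(1-\Pi)\zeta_\gamma|^2=R\,\frac{\dim U}{\dim\operatorname{Sym}^\ell E}\le\frac{R\,2^\ell\ell!}{n}\le\frac12.$$
For some frame, the Gram matrix of the $\Pi\zeta_\gamma$ is therefore at least $I/2$. At that frame $|\Omega(z)|\ge(2\,\ell!)^{-R/2}$. There are $n^{O(1)}$ coordinates and monomials. Hence, in real orthonormal bases, some coordinate $\Omega_1$ of $\Omega$ has a coefficient of modulus at least $n^{-C}$.

*Anti-concentration.* Write $\pi a_v=\bar z_v+\rho g_v$, with $g_v$ standard Gaussian in $E$. The polynomial $P(g)=\Omega_1(\bar z+\rho g)$ has leading form $\rho^{\ell R}\Omega_1(g)$. Its Hermite expansion gives $\|P\|_{L^2}\ge\rho^{\ell R}n^{-C}$.

The Carbery–Wright inequality [24] states that a polynomial of degree $d$ in standard Gaussian variables satisfies
$$\Pr\big(|P|\le\lambda\|P\|_{L^2}\big)\le O(d\lambda^{1/d}).$$
Take $\lambda=(\theta/n)^C$, and use a union bound over $\beta\in I_\ell$, with total failure probability at most $\theta/2$. By Markov's inequality, all $|a_v|\le(n/\theta)^C$ except with probability $\theta/2$. This gives the required distances and also bounds $\|\Theta\|$. ∎

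## Appendix B Proof of Correctness Lemmas

**Proof of Lemma 5.1.** There are at most $(n+1)^K$ monomials of degree at most $K$ in $Z+\xi$. Each has variance at most $(1+2BK)^{2K}$. Chebyshev's inequality therefore estimates all their means to within $\delta(BK)^{-CK}$ at the stated cost.

As formal power series in $\zeta$,
$$\mathbb Ee^{\langle\zeta,Z\rangle}=\mathbb Ee^{\langle\zeta,Z+\xi\rangle}\big/\mathbb Ee^{\langle\zeta,\xi\rangle}.$$
The coefficients of degree $i$ in the denominator have absolute sum at most $(e\sqrt nB)^i$. Those of its reciprocal thus have absolute sum at most $(2e\sqrt nB)^i$. So the division increases the errors in the moments by a factor of at most $(BK)^{O(K)}$. ∎

**Proof of Lemma 5.2.** We may assume $\theta\le B^{-C}$. Choose $\delta$ so that the factor $\delta^c$ in (3) is at most $\eta=\theta B^{-C'}$, with $C'$ large.

Let $L\in\mathcal C_1$, and put $\lambda_v=L(\varphi_v^2)\ge0$. For $f\in\mathcal P_{2\ell}$, the polynomial $f-\sum f(a_v)\varphi_v^2$ vanishes at all vertices. By (3),
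$$\Big|L(f)-\sum_v\lambda_vf(a_v)\Big|\lesssim\eta\|f\|.\tag{8}$$
In particular $|\sum\lambda_v-1|\lesssim\eta$. Also $|a_u-a_v|\gtrsim1$ for $u\ne v$, because $\varphi_u$ takes the values $1$ and $0$ at these points.

Suppose that we have found points $b_1,\dots,b_i$ within $\theta$ of distinct vertices, where $i\ge0$. Form the regularised Christoffel polynomial (compare [25])
$$g(y)=\max_{0\ne f\in\mathcal P_\ell}\frac{f(y)^2}{\|f\|^2+\theta^{-1}\sum_{i'\le i}f(b_{i'})^2}.$$
It is obtained by inverting the matrix of the denominator, and has degree at most $2\ell$ and norm $\lesssim1$.

If $a_v$ has been found as $b$, then $|f(a_v)|\le|f(b)|+B^C\theta\|f\|$, so $g(a_v)\lesssim\theta$. If it has not been found, the choice $f=\varphi_v$ gives
$$g(a_v)\ge\frac1{B^2+B^C\theta}\ge\frac1{2B^2}.$$
The set $\mathcal C_1$ contains all vertex evaluations and satisfies (8). So comparing $\max_{\mathcal C_1}L(g)$ with $1/(4B^2)$ decides whether a vertex remains.

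If one does, choose $\zeta$ uniformly in $[-1/(10B^3),1/(10B^3)]^n$, and set $f=g+\langle\zeta,y\rangle$. The linear term has modulus at most $1/(10B^2)$ at each vertex. Hence the vertex $a_*$ that maximises $f$ is a new one. Since the vertices are separated, the values $f(a_v)$ differ pairwise by $\gtrsim1$, except with probability $1/(100B)$.

Find $L\in\mathcal C_1$ maximising $L(f)$ to within $\eta$. By (8),
$$\sum_v\lambda_v\big(f(a_*)-f(a_v)\big)\lesssim\eta.$$
So the other vertices have total weight $\lesssim\eta$. By (8) again, the point $(L(y_1),\dots,L(y_n))$ is within $B^C\eta\le\theta$ of $a_*$. We add it to the list. There are at most $B$ such rounds. ∎

**Proof of Lemma 5.3.** Define
$$D_0=\ell^2,\qquad J_i=\ell D_{i-1},\qquad D_i=D_{i-1}+\ell(J_i+1),$$
and take $D=D_r$. Arrange that $\delta^c\le\theta$ in (3), and that $|b_v-a_v|\le\theta$. Write $\tau=\{u_1,\dots,u_t\}$.

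*A form for the skeleton.* We maximise a determinant, as in [26]. For $L\in\mathcal C_t$, let $A_L$ be the matrix of $f\mapsto L(f^2)+\theta\|f\|^2$ on $\mathcal P_D$, and let $s\ge2$ be its size. Find $L_*$ whose matrix $A_*$ has at least half the maximal determinant. By convexity, every $L\in\mathcal C_t$ satisfies
$$2\det A_*\ge\det\big((1-\tfrac1s)A_*+\tfrac1sA_L\big)\ge\tfrac14\det A_*\,\big(1+\tfrac1s\operatorname{tr}(A_*^{-1}A_L)\big).$$
Hence $A_L\preceq7sA_*$. Let $\mathsf M$ be the quadratic form of $A_*$. Taking $L$ to be a point evaluation, and applying (3) to $L_*(f^2)$, gives
$$|f|_{X_t}^2\lesssim\mathsf M(f)\lesssim|f|_{X_t}^2+\theta\|f\|^2.$$

*Isolating the cell.* Let $\mathrm{jet}_i(f)$ be the vector of derivatives of $f$ of order at most $J_i$ at $b_{u_i}$. Put $f_0=f$, and define
$$\mathsf N_\tau(f)=\min_{f_i\in\mathcal P_{D_i},\ 1\le i\le t}\Big\{\sum_{i=1}^t|\mathrm{jet}_i(f_i-f_{i-1})|^2+\mathsf M(f_t)+\theta\sum_{i=0}^t\|f_i\|^2\Big\}.$$
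This is a quadratic form computable by linear algebra. Moving the base point from $b_{u_i}$ to $a_{u_i}$ changes the $i$th jet by $\lesssim\theta(\|f_i\|+\|f_{i-1}\|)$. The last sum absorbs the square of this error, so in both bounds we may use jets at $a_{u_i}$.

For the upper bound, take
$$f_i=f_{i-1}\big(1-(1-\varphi_{u_i})^{J_i+1}\big).$$
The jets of the differences vanish, and $\|f_i\|\lesssim\|f\|$. Moreover, $f_t$ is $f\prod_i\varphi_{u_i}$ times a polynomial of norm $\lesssim1$. The product $\prod_i\varphi_{u_i}$ vanishes on every cell of $X_t$ other than $\tau$. Thus $|f_t|_{X_t}\lesssim|f|_\tau$, including when $\tau\notin X$.

For the lower bound, we may assume $\tau\in X$. Take a minimising sequence. On the affine hull of $\tau$, the polynomial $f_{i-1}\circ\Theta$ has degree at most $J_i$. So its maximum on $\tau$ is controlled by its derivatives along $\tau$ of order at most $J_i$ at $e_{u_i}$. By the chain rule, these differ from those of $f_i\circ\Theta$ by $\lesssim\mathsf N_\tau(f)^{1/2}$. The latter derivatives are $\lesssim|f_i|_\tau$, by equivalence of norms in bounded dimension. Therefore
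$$|f_{i-1}|_\tau\lesssim|f_i|_\tau+\mathsf N_\tau(f)^{1/2}.$$
Finally $|f_t|_\tau^2\lesssim\mathsf M(f_t)\le\mathsf N_\tau(f)$. Descending from $i=t$ to $i=1$ proves the claim. ∎

**Proof of Lemma 5.4.** Vertices are covered by Lemma 5.2, so let $\#\tau\ge2$. It suffices to obtain error $\lesssim\theta^c$, since we may then decrease $\theta$. Let $A$ be the affine hull of $\tau$, and let $\mathrm{pr}:\mathbb R^V\to A$ be the orthogonal projection.

The set $\Theta(\tau)$ lies in the span of at most $4^\ell$ coefficient vectors. By Lemma 5.3, the form $\zeta\mapsto\mathsf N_\tau(\langle\zeta,y\rangle)$ is $\lesssim\theta|\zeta|^2$ on their orthogonal complement. Let $E$ be spanned by its top $4^\ell$ eigenvectors, and let $\pi$ be the orthogonal projection onto $E$. By the min-max principle, the other eigenvalues are $\lesssim\theta$. The lower bound in Lemma 5.3 now gives $|\Theta-\pi\Theta|\lesssim\theta^{1/2}$ on $\tau$.

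For polynomial maps $\psi:E\to A$ and $\Psi:A\to E$ of degree at most $\ell$, define
$$\mathrm{err}(\psi,\Psi)=\sum_{i=1}^n\mathsf N_\tau\big((y-\Psi\psi\pi y)_i\big)+\sum_{u\in\tau}\mathsf N_{\tau\setminus\{u\}}(x_u\circ\psi\pi).$$
The pair $(\mathrm{pr}\circ\varphi|_E,\ \pi\Theta|_A)$ has norm at most $B^C$ and error $\lesssim\theta$. The space of pairs has bounded dimension, and $\mathrm{err}$ has Lipschitz constant $\lesssim1$ on the ball of this radius. Searching a $\theta$-net of the ball therefore takes $(B/\theta)^C$ operations and finds a pair with error $\lesssim\theta$.

For this pair, put $g=\psi\pi\Theta|_A$ and $g'=\mathrm{pr}\circ\varphi\circ\Psi$. By Lemma 5.3,
$$|\Psi\circ g-\Theta|\lesssim\theta^{1/2}\ \text{ on }\tau,\qquad|x_u\circ g|\lesssim\theta^{1/2}\ \text{ on }\tau\setminus\{u\}.$$
Applying $\mathrm{pr}\circ\varphi$ to the first estimate gives $|g'\circ g-\mathrm{id}|\lesssim\theta^{1/2}$ on $\tau$. Lemma 3.3 yields $|g-\mathrm{id}|\lesssim\theta^c$. Hence $|\Psi-\Theta|\lesssim\theta^c$ on $\tau$, and we return $\Psi_\tau=\Psi$. ∎
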